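# How Many Groups Make Online Calibration Harder? An Answer via Hidden Sensitive Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online calibration over $T$ rounds can be achieved with an error polynomially smaller than $T^{2/3}$, while online multicalibration cannot. For groups that do not depend on the forecasts, the known separations use families that grow with $T$, and a fixed number of binary groups cannot give one. We determine how many groups a separation takes: of order $\log T$ if they are binary, and a constant number if they are weighted. With $k$ weighted groups, the minimax exponent lies between $2/3-O(k^{-1/3})$ and $2/3-\Omega(1/k)$. The $T^{2/3}$ barrier can thus be broken for every fixed $k$, but not uniformly in $k$. Our hard groups are the posterior probabilities of a hidden sensitive context, designed so that Blackwell's condition fails for every small set of forecasts. The same bounds hold for calibration within $k$ hidden groups. Two hidden groups already force an error of order $T^{3/5}$ on i.i.d. data of known law, and this rate is optimal for such data.

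## 1 Introduction

A forecaster is calibrated if, on the rounds where she announces a probability $v$, the event occurs with frequency close to $v$. Multicalibration [12] asks for this property within each of several groups. With many groups, it is strictly harder than calibration. This article finds the number of groups at which the two problems separate.

Our starting point is the setting for fair online learning of Chzhen, Giraud and Stoltz [5]. In their game, a sensitive context is drawn at random and shown to the Player only after she has acted. They average the vector payoff over this hidden context and apply Blackwell's condition [3] to the averaged payoff. When the condition fails, a stationary Nature defeats the Player. They fix a grid of $N$ forecasts and accept calibration errors of order $1/N$.

We study their game below the scale $1/N$. Averaging over a hidden context with $k$ values produces $k$ weighted groups, namely its posterior probabilities, and we are free to design this posterior. We design one for which Blackwell's condition fails by almost $1/N$, whichever $N$ forecasts are used. Since using more forecasts increases the sampling noise, no forecaster can do much better than $T^{2/3}$.

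*Related works in online calibration.* Foster and Vohra [9] showed that calibration is achievable, and Hart's minimax argument [11] gives the rate $T^{2/3}$. Qiao and Valiant [15] proved the first lower bound polynomially above $\sqrt T$. Dagan et al. [8] raised it to $T^{0.54389}$ and obtained an upper bound $O(T^{2/3-\varepsilon_0})$ with $\varepsilon_0>0$. Online multicalibration was studied by Gupta et al. [10], and it can be achieved at rate $\widetilde O(T^{2/3})$ for polynomially many groups [14].

The closest work is by Collina, Lu, Noarov and Roth [6]. They prove an $\Omega(T^{2/3})$ lower bound with three groups that depend on the forecast. For groups that do not, they prove an $\widetilde\Omega(T^{2/3})$ bound with a growing family. The smallest such families that we know of have size of order $\log^3T$; see [6] and, for the batch problem, [7]. They also show that $K$ binary groups reduce to calibration at the cost of a factor of order $2^K$. This leaves open the size at which binary groups start to separate the two problems. It also leaves open the case of a fixed number of weighted groups, to which the reduction does not apply.

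We borrow from [6] the principle that a forecaster pays either for departing from the true mean or for the noise in her many bins. Our upper bound adapts the multiscale reduction of [8] and uses their theorem on the sign-preservation game.

*Outline.* Section 2 states the problem and its solution. Section 3 turns a failure of Blackwell's condition into a lower bound on rates, and Section 4 constructs the contexts to which this bound is applied. Section 5 gives the upper bound. Section 6 extends it to hidden contexts, possibly of unknown law. The longer proofs are in the appendices.

*Notation.* We write $[k]=\{1,\dots,k\}$, and $\Delta_k$ for the probability simplex on $[k]$. The symbols $\lesssim$ and $\gtrsim$ hide positive factors that do not depend on $T$ or on the strategies. They may depend on $k$.

## 2 Multicalibration cast as a game with sensitive contexts

We use two protocols. In both, the players may randomize, observe all past rounds, and know $T$.

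> **Protocol 2.1 (visible groups).** For $t=1,\dots,T$:
> 1. Nature reveals group weights $g_t\in[0,1]^k$.
> 2. The Player picks a forecast $a_t\in[0,1]$ while Nature picks an outcome $b_t\in\{0,1\}$.

The coordinate $g_t(s)$ is the value of the $s$-th group function at the current context. The second protocol is that of [5] with an unaware Nature, and without any restriction on the forecasts.

> **Protocol 2.2 (hidden groups).** A law $\mathbf Q$ on $\mathcal X\times[k]$ is fixed. For $t=1,\dots,T$:
> 1. A fresh pair $(x_t,s_t)\sim\mathbf Q$ is drawn, and both players see $x_t$ only.
> 2. The Player picks $a_t\in[0,1]$ while Nature picks $b_t\in\{0,1\}$.
> 3. The sensitive context $s_t$ is revealed, and we set $g_t(s)=\mathbb I\{s_t=s\}$.

The *posterior* $\pi:\mathcal X\to\Delta_k$ is defined by $\pi_s(x)=\mathbb P(s_t=s\mid x_t=x)$.

### 2.1 Statement of the problem

In both protocols, the multicalibration error is
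$$
C_T=\max_{s\in[k]}\ \sum_v\Big|\sum_{t=1}^T\mathbb I\{a_t=v\}\,g_t(s)\,(b_t-v)\Big|,
$$
where $v$ ranges over the forecasts issued. We consider four minimax values of $\mathbb E[C_T]$:

- $\mathrm W_k(T)$, for Protocol 2.1;
- $\mathrm B_K(T)$, for Protocol 2.1 with binary weights $g_t\in\{0,1\}^K$;
- $\mathrm{Cal}(T)$, for plain calibration, where $k=1$ and $g_t\equiv1$;
- $\mathrm H_k(T)$, for Protocol 2.2 with $\mathbf Q$ known to the Player, in the worst case over $\mathbf Q$.

The problem is to find how many groups are needed for the minimax error to exceed $\mathrm{Cal}(T)$ by a power of $T$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds.*

*(a) For every $k\ge2$,*
$$
T^{2/3-Ck^{-1/3}}\ \lesssim\ \mathrm W_k(T),\ \mathrm H_k(T)\ \lesssim\ T^{2/3-c/k}.
$$

*(b) There is an integer $k_0$ such that $\mathrm W_{k_0}(T)$, $\mathrm H_{k_0}(T)$ and $\mathrm B_{k_0\lceil\log_2T\rceil}(T)$ are all $\gtrsim T^{c}\,\mathrm{Cal}(T)$.*

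*(c) If $K=o(\log T)$, then $\mathrm B_K(T)=T^{o(1)}\,\mathrm{Cal}(T)$. If $K/\log T\to\infty$, then $\mathrm B_K(T)\ge T^{2/3-o(1)}$.*

The lower bounds hold against i.i.d. data whose law is known to the Player. The upper bounds hold against every strategy of Nature.

### 2.2 Summary table

| Groups | Earlier results | This article |
|---|---|---|
| $k$ weighted | Between $\mathrm{Cal}(T)$ and $\widetilde O(T^{2/3})$ | Between $T^{2/3-Ck^{-1/3}}$ and $T^{2/3-c/k}$ |
| $k$ hidden | Approachability on a fixed grid [5] | The same two bounds; at least $T^{3/5}$ for $k=2$ |
| $K$ binary | No separation for $K=o(\log T)$; separation for polylogarithmic $K$ | Separation for $K=O(\log T)$; exponent $2/3$ once $K/\log T\to\infty$ |

## 3 Failure of Blackwell's condition, quantified

Let $x_t$ be uniform on $\mathcal X=[1/4,3/4)$. Nature plays the stationary strategy $b_t\sim\mathrm{Bernoulli}(x_t)$. Only the posterior remains to be chosen.

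**The averaged payoff.** Suppose that the Player draws her forecast from a family $(p^x)_{x\in\mathcal X}$ of distributions on a set $V$ of $N$ points. Her expected vector payoff is
$$
\mu(p)=\Big(\mathbb E\big[p^x(v)\,\pi_s(x)\,(x-v)\big]\Big)_{v\in V,\ s\in[k]}.
$$
This is so in Protocol 2.2, and also in Protocol 2.1 with $g_t=\pi(x_t)$. For exact calibration, the condition of [5, Theorem 1] requires a family with $\mu(p)=0$. We ask for a single direction that separates $0$ from these payoffs, for all sets $V$ at once.

**Assumption 1 (separation of order $\theta\in(0,1]$).** *The posterior is Borel, with $\pi_s(x)\ge1/(2k)$ for all $s$ and $x$. There is a bounded Borel map $\lambda:[0,1]\to\mathbb R^k$ such that*
$$
\langle\lambda(v),\pi(x)\rangle\,(x-v)\ \ge\ |x-v|^{1+\theta}\qquad\text{for all }x\in\mathcal X,\ v\in[0,1].\tag{1}
$$

Write $\Lambda=\sup_v\|\lambda(v)\|_\infty$. With probability at least $1/2$, the context is at distance at least $1/(8N)$ from $V$. Hence
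$$
\Lambda\,\|\mu(p)\|_1\ \ge\ \tfrac12\,(8N)^{-1-\theta}.
$$

**From the condition to rates.** This suggests a bias $TN^{-1-\theta}$, to be balanced against a sampling noise $\sqrt{NT}$. However, the Player may choose her forecast values adaptively and may try to cancel past noise. The next theorem covers all such strategies.

**Theorem 2.** *Under Assumption 1, every strategy of the Player satisfies*
$$
\mathbb E[C_T]\gtrsim T^{\frac{2+\theta}{3+2\theta}}\ \text{ in Protocol 2.2},\qquad
\mathbb E[C_T]\gtrsim T^{\frac{2-\theta}{3}}\ \text{ in Protocol 2.1 with }g_t=\pi(x_t).
$$
*The second bound holds even if the Player sees $x_t$. The hidden factors depend only on $k$, $\theta$ and $\Lambda$.*

Both exponents are at least $2/3-\theta/3$. The proof is in Appendix A.

## 4 Working out some posteriors: separation results

**Example 1: Two hidden groups.** Take $\pi(x)=(x,1-x)$ and $\lambda(v)=(1-v,-v)$. Then $\langle\lambda(v),\pi(x)\rangle=x-v$, so Assumption 1 holds with $\theta=1$. Theorem 2 gives $\mathbb E[C_T]\gtrsim T^{3/5}$. This is the exact worst-case rate against a known stationary Nature.

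**Proposition 1.** *In Protocol 2.2 with $k=2$, let $\mathbf Q$ be arbitrary and let $b_t\sim\mathrm{Bernoulli}(q(x_t))$ for a measurable function $q$. A Player who knows $\mathbf Q$ and $q$ can ensure $\mathbb E[C_T]\lesssim T^{3/5}$, with an absolute constant.*

A Player who saw $s_t$ in advance would get $O(\sqrt T)$ by announcing the mean of each group. Unawareness thus costs a power of $T$ even when there is nothing to learn.

**Example 2: A fixed number of groups.** If $\pi$ is Lipschitz, then (1) forces $\theta\ge1$. A smaller $\theta$ requires a rough curve that hyperplanes can nevertheless cut at every point, leaving the earlier part on one side and the later part on the other.

**Proposition 2.** *For every $k\ge2$, some posterior satisfies Assumption 1 with $\theta\le Ck^{-1/3}$, where $C$ is an absolute constant.*

The construction starts from a low-rank approximation of the greater-than matrix, as in Alon et al. [1]. It applies this approximation to every digit of $x$ while reusing the same coordinates. One extra coordinate cancels the interactions between common digits and later ones. This device is a discrete form of lifting a curve to a Heisenberg group, and the result resembles the rough vertical curves of Antonelli and Young [2].

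Propositions 1 and 2 are proved in Appendix B. Together with Theorem 2, Proposition 2 gives the lower bounds of Theorem 1(a).

**Example 3: Binary groups.** Let $T\ge2$ and $m=\lceil\log_2T\rceil$. Each weight can be written as $\sum_{j=1}^m2^{-j}\beta_j+r$, with bits $\beta_j$ and $0\le r\le1/T$. A strategy for the $km$ bits, viewed as binary groups, is then a strategy for the $k$ weights, with an error larger by at most $1$. Thus
$$
\mathrm B_{k\lceil\log_2T\rceil}(T)\ \ge\ \mathrm W_k(T)-1.\tag{2}
$$
Since $\mathrm{Cal}(T)\lesssim T^{2/3-\varepsilon_0}$ by [8], choosing $k_0$ with $Ck_0^{-1/3}\le\varepsilon_0/2$ proves Theorem 1(b). As $\mathrm B_K$ is nondecreasing in $K$, applying (2) with arbitrarily large fixed $k$ proves the second half of (c).

The first half of (c) is the reduction of [6], which we recall. Run one copy of a minimax calibration strategy for each pattern in $\{0,1\}^K$. A copy that is stopped early has expected error at most $2\,\mathrm{Cal}(T)$. Indeed, Nature could continue with outcomes all equal to $1$, or all equal to $0$, and thereby preserve half of its error. Hence $\mathrm{Cal}(T)\le\mathrm B_K(T)\le2^{K+1}\mathrm{Cal}(T)$.

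## 5 Bias against the number of forecasts: trade-off

Section 3 shows that $N$ forecasts may entail a bias $TN^{-1-\theta}$. We now achieve a bias of the same form, with a smaller exponent in place of $\theta$, against an arbitrary Nature.

**The sign-preservation game.** A board has $n$ cells in a row, initially empty. In each round, a pointer either stops the game or selects an empty cell. A labeler may then erase any signs $-$ to the left of this cell and any signs $+$ to its right. The labeler then writes $+$ or $-$ in the selected cell. Erased cells may be selected again. We use the following result.

**Theorem (Dagan et al. [8]).** *There are constants $C_0$ and $\varepsilon\in(0,1/2]$ such that, in the game with $n$ cells and at most $n$ rounds, the labeler can ensure that at most $C_0n^{1-\varepsilon}$ signs remain when the game ends.*

The game is finite and has perfect information, so the labeler's strategy may be taken deterministic. Since the pointer may stop at any time, the bound holds after every round.

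**Responding to Nature's mixed action.** As in Blackwell's condition, we first let the Player see the mean $q_t$ of the outcome. Each round also carries a *type*, which will be a rounding of $g_t$.

**Proposition 3.** *Let $N\le T$ be powers of two. There is a deterministic online rule that receives at most $T$ pairs $(q_t,\tau_t)\in[0,1]\times[J]$ and outputs forecasts $a_t$ in a fixed finite set, such that:*

1. *at most $6N$ distinct forecasts are used;*
2. $\sum_t|q_t-a_t|\le2T/N$;
3. *for an absolute constant $C_1$,*
$$
\sum_{\tau,v}\Big|\sum_t\mathbb I\{\tau_t=\tau,\ a_t=v\}\,(q_t-v)\Big|\ \le\ C_1J\big(TN^{-1-\varepsilon}+N\log_2(2T)\big).
$$

The second property lets us handle weights. Rounding them to precision $\eta$ costs only $2\eta T/N$, where a direct reduction to calibration would pay $\eta T$. A very coarse rounding, with few types, is therefore enough.

**Theorem 3.** *Let $\beta=\varepsilon/(k+1)$. In Protocol 2.1, the Player has a strategy that never uses more than $6T^{1/(3+2\beta)}$ distinct forecasts and ensures, against every Nature,*
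$$
\mathbb E[C_T]\ \lesssim\ T^{\frac{2+\beta}{3+2\beta}}\ \le\ T^{\frac23-\frac{\varepsilon}{24k}}.
$$

Both statements are proved in Appendix C.

## 6 Hidden groups with an unknown posterior

Following the plug-in approach of [5], let $\widehat\pi_t:\mathcal X\to\Delta_k$ be an estimate of $\pi$ built from the pairs $(x_{t'},s_{t'})$ with $t'<t$.

**Proposition 4.** *In Protocol 2.2, the strategy of Theorem 3, run on the weights $\widehat\pi_t(x_t)$, ensures*
$$
\mathbb E[C_T]\ \lesssim\ T^{\frac{2+\beta}{3+2\beta}}+\sum_{t=1}^T\mathbb E\big\|\widehat\pi_t(x_t)-\pi(x_t)\big\|_1 .
$$

The proof is in Appendix D. Taking $\widehat\pi_t=\pi$ completes the proof of Theorem 1(a). When $\mathcal X$ is finite, empirical frequencies make the last sum $O(\sqrt{k|\mathcal X|T})$, so the same rate holds without knowing $\mathbf Q$.

## 7 Limitations and remaining questions

We show that the distance from the minimax exponent to $2/3$ is polynomial in $1/k$, but we do not determine its order between $k^{-1}$ and $k^{-1/3}$. Our $k_0$ is large, and we do not know whether two groups already give a separation. The exact exponent of $\mathrm{Cal}(T)$ is not addressed here.

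The strategy of Theorem 3 comes from the minimax theorem, and we make no claim about its running time. Finally, Protocol 2.2 assumes an unaware Nature. If Nature sees $s_t$, the error is in general linear in $T$; see [5, Proposition 2].

## References

[1] N. Alon, T. Lee, A. Shraibman, S. Vempala. The approximate rank of a matrix and its algorithmic applications. STOC, 2013.

[2] G. Antonelli, R. Young. Vertical curves and vertical fibers in the Heisenberg group. Preprint, 2024.

[3] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.

[4] D. L. Burkholder. Martingale transforms. *Annals of Mathematical Statistics*, 1966.

[5] E. Chzhen, C. Giraud, G. Stoltz. A unified approach to fair online learning via Blackwell approachability. NeurIPS, 2021.

[6] N. Collina, J. Lu, G. Noarov, A. Roth. Optimal lower bounds for online multicalibration. arXiv:2601.05245, 2026.

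[7] N. Collina, J. Lu, G. Noarov, A. Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.

[8] Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich, R. Kleinberg, P. Okoroafor. Breaking the $T^{2/3}$ barrier for sequential calibration. STOC, 2025.

[9] D. Foster, R. Vohra. Asymptotic calibration. *Biometrika*, 1998.

[10] V. Gupta, C. Jung, G. Noarov, M. Pai, A. Roth. Online multivalid learning: means, moments, and prediction intervals. ITCS, 2022.

[11] S. Hart. Calibrated forecasts: the minimax proof. Preprint, 2022.

[12] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML, 2018.

[13] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 1984.

[14] G. Noarov, R. Ramalingam, A. Roth, S. Xie. High-dimensional prediction for sequential decision making. ICML, 2025.

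[15] M. Qiao, G. Valiant. Stronger calibration lower bounds via sidestepping. STOC, 2021.

---

# Supplementary material

## A Proofs for Section 3

Let $\mathcal F_{t-1}$ be generated by the first $t-1$ rounds together with $x_t$ and $a_t$, and let $\mathcal F_T$ be generated by the whole game. Set
$$
E=\mathbb E[C_T],\qquad D=\mathbb E\sum_t|x_t-a_t|.
$$
For martingale differences $(\xi_t)$ in this filtration, set
$$
Z=\mathbb E\sum_v\Big|\sum_t\mathbb I\{a_t=v\}\,\xi_t\Big|.
$$
Lemma 1 in Section A.1 shows that, if the $\xi_t$ are bounded and have conditional variances bounded away from zero, then
$$
Z\gtrsim T\qquad\text{or}\qquad Z^2D\gtrsim T^2.\tag{3}
$$

*Proof of Theorem 2.*

**Part I: Departing from the mean is costly.** In either protocol, let $Y_t=\langle\lambda(a_t),g_t\rangle(b_t-a_t)$. By the triangle inequality,
$$
\sum_v\Big|\sum_t\mathbb I\{a_t=v\}\,Y_t\Big|\le k\Lambda\,C_T.\tag{4}
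$$
Given $\mathcal F_{t-1}$, the variables $g_t$ and $b_t$ are independent, with means $\pi(x_t)$ and $x_t$. By (1),
$$
\overline Y_t:=\mathbb E[Y_t\mid\mathcal F_{t-1}]=\langle\lambda(a_t),\pi(x_t)\rangle(x_t-a_t)\ \ge\ |x_t-a_t|^{1+\theta}\ \ge\ 0.
$$
Jensen's inequality and (4) give
$$
T\,(D/T)^{1+\theta}\ \le\ \mathbb E\sum_t\overline Y_t=\mathbb E\sum_tY_t\ \le\ k\Lambda E.\tag{5}
$$

**Part II: Hidden groups.** Take $\xi_t=Y_t-\overline Y_t$, so that $|\xi_t|\le2\Lambda$. By (1), for every $v$,
$$
\|\lambda(v)\|_\infty\ge\sup_{x\in\mathcal X}|x-v|^\theta\ge1/4 .
$$
Conditioning further on $s_t$, we obtain
$$
\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]\ \ge\ x_t(1-x_t)\sum_s\pi_s(x_t)\,\lambda_s(a_t)^2\ \ge\ \frac3{16}\cdot\frac1{2k}\cdot\frac1{16}.
$$
So (3) applies. Since $\overline Y_t\ge0$, Eqs. (4) and (5) give $Z\le2k\Lambda E$. Therefore $E\gtrsim T$ or $D/T\gtrsim T/E^2$. In the second case, (5) yields $E\gtrsim T^{2+\theta}E^{-2-2\theta}$. In both cases, $E\gtrsim T^{(2+\theta)/(3+2\theta)}$.

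**Part III: Weighted groups.** Take $\xi_t=b_t-x_t$, whose conditional variance is at least $3/16$. Write $\xi_t=(b_t-a_t)-(x_t-a_t)$. As the weights $\pi_s(x_t)$ sum to one, $Z\le kE+D$. Both alternatives in (3) then give $kE+D\gtrsim T^{2/3}$. So $E\gtrsim T^{2/3}$ or $D\gtrsim T^{2/3}$. In the latter case, (5) yields $E\gtrsim T^{1-(1+\theta)/3}=T^{(2-\theta)/3}$. ∎

### A.1 A lemma used in the proof of Theorem 2

This lemma plays the role of the bound on adaptively binned noise in [6]. Its first step is the classical stopping argument behind weak-type martingale inequalities; see [4].

**Lemma 1.** *Assume that $|\xi_t|\le B$ and $\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]\ge\sigma^2>0$, and let $\kappa=1+(1+B)/\sigma^2$. Then $Z\ge T/(8\kappa)$ or $Z^2D\ge T^2/(512\kappa^2)$.*

*Proof.* **Part I: Few forecasts are used often.** Number the distinct forecasts in order of first appearance. Fix $j\le T$. Let $n_t$ be the number of uses of the $j$-th forecast up to round $t$, and let $M_t$ be the sum of the corresponding $\xi$'s. Whether round $t$ uses the $j$-th forecast is $\mathcal F_{t-1}$-measurable, so $(M_t)$ is a martingale.

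Fix an integer $\ell\ge1$. Let $\nu$ be the first time that $|M_t|\ge\sqrt\ell$, or $T$ if there is none. Then $|M_\nu|\le(1+B)\sqrt\ell$ and $\mathbb E|M_\nu|\le\mathbb E|M_T|$. Thus
$$
\sigma^2\,\mathbb E[n_\nu]\le\mathbb E[M_\nu^2]\le(1+B)\sqrt\ell\ \mathbb E|M_T|.
$$
If $n_T\ge\ell$, then $|M_\nu|\ge\sqrt\ell$ or $n_\nu\ge\ell$. Markov's inequality, applied to both events, gives $\mathbb P(n_T\ge\ell)\le\kappa\,\mathbb E|M_T|/\sqrt\ell$.

Let $N_\ell$ be the number of forecasts used at least $\ell$ times. Summing over $j$,
$$
\mathbb E[N_\ell]\le\kappa Z/\sqrt\ell.\tag{6}
$$
In particular, $Z>0$.

**Part II: Few forecasts cannot follow the contexts.** Assume that $y:=T/(8\kappa Z)\ge1$, since otherwise we are done. Take $\ell=\lfloor y^2\rfloor$, so that $y/2\le\sqrt\ell\le y$. Let $V_t$ be the set of forecasts used at least $\ell$ times before round $t$.

The number of rounds with $a_t\notin V_t$ equals $N_1+\dots+N_\ell$. By (6), its expectation is at most $2\kappa Z\sqrt\ell\le T/4$.

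The set $V_t$ has at most $N_\ell$ points and is independent of $x_t$, whose density is $2$. Let $\delta=T/(256\kappa^2Z^2)$. The probability that $x_t$ lies within $\delta$ of $V_t$ is at most
$$
4\delta\,\mathbb E[N_\ell]\le8\delta\kappa Z/y=1/4 .
$$
Hence the expected number of rounds with $|x_t-a_t|>\delta$ is at least $T/2$. This gives $D\ge\delta T/2$, as claimed. ∎

## B Proofs for Section 4

### B.1 Proof of Proposition 1

Let $V$ consist of the multiples of $1/N$ in $[0,1]$ and of the quantiles of $q(x)$ of orders $1/N,\dots,(N-1)/N$. Then $|V|\le2N$. Each *gap*, meaning an open interval between consecutive points of $V$, has length at most $1/N$ and contains $q(x)$ with probability at most $1/N$.

Define $\mu(p)$ as in Section 3, with $q(x)-v$ in place of $x-v$. These vectors form a bounded convex set. By the minimax theorem,
$$
\inf_p\|\mu(p)\|_1=\max_{\lambda:V\to[-1,1]^2}\mathbb E[y_\lambda(x)],\qquad y_\lambda(x)=\min_{v\in V}\ \langle\lambda(v),\pi(x)\rangle\,(q(x)-v).
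$$
Fix $\lambda$ and write $f_v(u)=\langle\lambda(v),(u,1-u)\rangle$. This affine function has slope at most $2$ in absolute value, and $|f_v|\le1$ on $[0,1]$. Note that $y_\lambda(x)\le0$ whenever $q(x)\in V$.

Take any contexts $x^1,\dots,x^m$ whose values $q(x^i)$ lie in distinct gaps, in increasing order, and such that $y_i:=y_\lambda(x^i)>0$. Put $u_i=\pi_1(x^i)$. If $v$ is the right end of the gap containing $q(x^i)$, then
$$
f_v(u_j)<0\ \text{ for }j\le i,\qquad f_v(u_j)>0\ \text{ for }j>i,\qquad f_v(u_i)\le-Ny_i .
$$
Every initial segment of $(u_j)$ is thus separated from the remaining terms by a threshold, so the sequence is monotone. Moreover, $|u_{i+1}-u_i|\ge Ny_i/2$. It follows that $\sum_{i<m}y_i\le2/N$. Also, $y_m\le1/N$.

Hence the suprema of $\max(y_\lambda,0)$ over the gaps sum to at most $3/N$, and $\mathbb E[y_\lambda(x)]\le3/N^2$. Choose $p$ with $\|\mu(p)\|_1\le4/N^2$ and play it at every round. The rounds are then i.i.d., so
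$$
\mathbb E[C_T]\le\frac{4T}{N^2}+\sum_{v,s}\sqrt{T\,\mathbb P(a_1=v,\ s_1=s)}\le\frac{4T}{N^2}+2\sqrt{NT}.
$$
Take $N=\lceil T^{1/5}\rceil$. ∎

### B.2 Proof of Proposition 2

**Part I: Comparing two digits.** Fix an integer $L\ge10$. A *digit* is an element of $\{0,\dots,2^L-1\}$, viewed as a binary word of length $L$. We define vectors indexed by the nonempty binary words of length at most $L$.

Let $\varphi_0(a)$ be the indicator of the $L$ nonempty prefixes of $a$. To define $\psi_0(c)$, flip the last bit of each nonempty prefix of $c$. Give the resulting word the value $+1$ if it ends in $1$ and $-1$ otherwise, and give all other words the value $0$. Both vectors have squared norm $L$. Their supports meet only at the first bit where $a$ and $c$ differ. Hence, with $\operatorname{sign}(0)=0$,
$$
\langle\psi_0(c),\varphi_0(a)\rangle=\operatorname{sign}(a-c).
$$

The Johnson–Lindenstrauss lemma [13] states that, for $n\ge2$ Euclidean vectors and $\eta\in(0,1/2)$, some linear map into dimension $O(\eta^{-2}\log n)$ preserves their squared norms up to factors $1\pm\eta$. Apply it to the vectors $\psi_0(c)\pm\varphi_0(a)$ with $\eta=1/(4L)$. By polarization, the inner products change by at most $\eta L$. We obtain vectors $\varphi(a),\psi(c)\in\mathbb R^d$, with $d=O(L^3)$, such that $P(c,a)=\langle\psi(c),\varphi(a)\rangle$ satisfies
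$$
|P(c,a)-\operatorname{sign}(a-c)|\le1/4.\tag{7}
$$

**Part II: Comparing two real numbers.** Write $u\in[0,1)$ as $\sum_{j\ge0}u_j2^{-L(j+1)}$, with digits that are not eventually all equal to $2^L-1$. Let $\rho=1/32$, and define the bounded Borel maps
$$
z(u)=\sum_j\rho^j\varphi(u_j),\qquad w(u)=\sum_i\rho^i\psi(u_i),\qquad h(u)=-\sum_{i\le j}\rho^{i+j}P(u_i,u_j).
$$
Set $F(v,u)=h(u)-h(v)+\langle w(v),z(u)-z(v)\rangle$. All series converge absolutely, and expanding gives
$$
F(v,u)=\sum_{i\le j}\rho^{i+j}\big[P(v_i,u_j)-P(u_i,u_j)\big]+\sum_{i>j}\rho^{i+j}\big[P(v_i,u_j)-P(v_i,v_j)\big].
$$

Let $u\ne v$, and let $r$ be the first index with $u_r\neq v_r$. Then $u_r-v_r$ has the sign of $u-v$, and $|u-v|\le2^{-Lr}$. There are three kinds of terms.

- Terms with $\min(i,j)<r$ vanish, because $u_i=v_i$ in the first sum and $u_j=v_j$ in the second.
- For $i=j=r$, by (7), the bracket has the sign of $u-v$ and absolute value at least $1/2$.
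- Every other bracket has absolute value at most $5/2$.

Consequently,
$$
\operatorname{sign}(u-v)\,F(v,u)\ \ge\ \rho^{2r}\Big(\frac12-\frac52\big((1-\rho)^{-2}-1\big)\Big)\ \ge\ \frac{2^{-10r}}4\ \ge\ \frac{|u-v|^{10/L}}4.\tag{8}
$$

**Part III: The posterior.** Assume that $k\ge d+2$, and write $\bar x=2x-1/2\in[0,1)$ for $x\in\mathcal X$. Let $y(x)\in\mathbb R^{k-1}$ be the vector $(h(\bar x),z(\bar x))$, padded with zeros. Let $R>0$ bound the absolute values of its coordinates. Define
$$
\pi_s(x)=\frac1k+\frac{y_s(x)}{2k^2R}\quad(s<k),\qquad\pi_k(x)=1-\sum_{s<k}\pi_s(x).
$$
All $k$ coordinates are at least $1/(2k)$.

For $v\in\mathcal X$, the quantity $4F(\bar v,\bar x)$ is an affine function of $y(x)$ whose coefficients are bounded Borel functions of $v$. As $\sum_s\pi_s=1$, it can be written as $\langle\lambda(v),\pi(x)\rangle$ with $\lambda$ bounded and Borel. Then (8) gives (1) with $\theta=10/L$.

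For $v<1/4$, take $\lambda(v)=(1,\dots,1)$, and for $v\ge3/4$, take its opposite. In these cases (1) holds because $|x-v|\le1$.

For large $k$, we may choose $L$ of order $k^{1/3}$. For the finitely many remaining values of $k$, use the same construction with $y(x)=(x,0,\dots,0)$ and the affine function $x-v$, which gives $\theta=1$. ∎

## C Proofs for Section 5

### C.1 Proof of Proposition 3

As in [8], the rule cancels existing bias whenever it can. Otherwise, it lets a labeler choose the sign of the new bias.

**Part I: The rule.**

*Cells.* For each power of two $n\ge N$, the cells of resolution $n$ are the intervals $[(i-1)/n,i/n)$, the last one being closed. Round $t$ is *assigned* to the longest cell that contains $q_t$ and has been assigned fewer than $T/N$ earlier rounds.

At most $N$ cells reach this quota. Every cell in use has resolution $N$ or is a half of a cell that reached the quota. So at most $3N$ cells are used, all of resolution at most $N2^N$. The forecasts will be endpoints of these cells. They therefore lie in a fixed finite set and satisfy property 1.

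*Accounts.* An account is a tuple $(\tau,I,m,\sigma)$. Here $\tau$ is a type, $I$ is a cell, $m\in\{1,2,4,\dots,T/N\}$ is a *level*, and $\sigma\in\{+,-\}$. The *value* $v$ of the account is the left end of $I$ if $\sigma=+$, and the right end if $\sigma=-$.

Each round is charged to one account, and the forecast is the value of that account. The *debt* of an account is the sum of $\sigma(q_t-v)$ over the rounds charged to it. If $I$ has resolution $n$, the account is *low* when its debt is below $1$, and *full* when its debt is at least $1+m/n$.

*Boards.* For each $(\tau,n,m)$ we keep two boards, indexed by $\sigma'\in\{+,-\}$, whose cells are the $n$ cells of resolution $n$. On each board, the labeler follows the strategy of [8] for $\max(n,5T/m)$ cells and rounds. Any extra cells stay unused.

Consider a round $t$ of type $\tau$, assigned to a cell $I$ of resolution $n$.

- **Repay.** If some account of type $\tau$ is not low and satisfies $\sigma(q_t-v)\le0$, charge the round to it.
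- **Borrow.** Otherwise, let $m$ be the smallest level at which neither account $(\tau,I,m,\pm)$ is full. If $m>1$, choose $\sigma'$ such that $(\tau,I,m/2,\sigma')$ is full. If $m=1$, take $\sigma'=+$. If $I$ is empty on the board $(\tau,n,m,\sigma')$, play one round of the sign game there by selecting $I$. Charge the round to $(\tau,I,m,\sigma)$, where $\sigma$ is the sign now in $I$ on that board.

Ties are broken in a fixed way.

**Part II: Basic properties.** Borrowing increases a debt by $|q_t-a_t|\le1/n$. Repaying decreases a debt of at least $1$ by $|q_t-a_t|\le1$. Hence all debts lie in $[0,\,1+2m/n]$. An account of level $T/N$ is never full, because its cell is assigned at most $T/N$ rounds. So the level required for borrowing always exists.

The total amount borrowed is at most $T/N$, and the total amount repaid is no larger. This proves property 2.

Borrowing happens only when repaying is impossible, which gives the following fact.

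> $(\ast)$ At a borrowing round of type $\tau$ in a cell $I$, let $I'$ be another cell of the same resolution. If $I'$ is to the right of $I$, all accounts $(\tau,I',\cdot,+)$ are low. If $I'$ is to the left of $I$, all accounts $(\tau,I',\cdot,-)$ are low.

By $(\ast)$, a sign is erased only when the corresponding account is low. Also, a debt grows only while the corresponding sign is on a board. Therefore, whenever $(\tau,I,m,\sigma)$ is not low, the cell $I$ carries $\sigma$ on one of the two boards $(\tau,n,m,\pm)$.

**Part III: Each board is played at most $5T/m$ times.** This is clear for $m=1$. Let $m\ge2$, and consider two consecutive plays of the board $(\tau,n,m,\sigma')$, at rounds $t<t'$ and cells $I,I'$. We have $I\ne I'$, because $I$ remains occupied until the next play.

The account $A=(\tau,I,m/2,\sigma')$ is full at the start of round $t$. The account $A'=(\tau,I',m/2,\sigma')$ is full at the start of round $t'$. Suppose that $\sigma'=+$. By $(\ast)$, if $I'$ is to the right of $I$, then $A'$ is low at round $t$. If $I'$ is to the left of $I$, then $A$ is low at round $t'$. The case $\sigma'=-$ is symmetric.

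Thus, during the rounds $t,\dots,t'-1$, some account of level $m/2$ passes from low to full or from full to low. These time intervals are disjoint for different pairs of consecutive plays.

A passage from low to full takes more than $m/2$ rounds charged to the account. So there are at most $2T/m$ such passages in total. Since accounts start low, there are no more passages from full to low. The board is therefore played at most $1+4T/m\le5T/m$ times. This count holds whatever legal moves the labeler makes, so the labeler's horizon is never exceeded.

**Part IV: The total debt.** The left-hand side of property 3 is at most the sum of all debts. At most $6JN\log_2(2T)$ accounts are used, and we count $1$ for each of them. It remains to count $2m/n$ for each account that is not low.

Fix $(\tau,n,m)$ and write $n'=T/m$, which is a power of two with $n'\ge N$. By Parts II and III, at most $10C_0\max(n,n')^{1-\varepsilon}$ of the corresponding accounts are not low. They contribute at most
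$$
10C_0\max(n,n')^{1-\varepsilon}\cdot\frac{2T}{nn'}=\frac{20\,C_0\,T}{\min(n,n')\,\max(n,n')^{\varepsilon}}.
$$
Summing over the powers of two $n,n'\ge N$ involves two geometric series and gives $O(TN^{-1-\varepsilon})$. Summing over the $J$ types proves property 3. ∎

### C.2 Proof of Theorem 3

Let $N$ be the largest power of two not exceeding $T^{1/(3+2\beta)}$. We apply Proposition 3 with $T$ rounded up to a power of two, which only affects constants.

**Part I: Reduction to a known Nature.** Rounding the weights to multiples of $1/T$ changes $C_T$ by at most $1$, so we may assume that they lie on this grid. Restrict the Player to pure strategies that forecast in the finite set of Proposition 3 and never use more than $6N$ distinct values.

The resulting $T$-round game is finite. By the minimax theorem, used as in [11], it suffices to find a good restricted response to each mixed strategy of Nature. Given such a strategy, the Player can compute
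$$
q_t=\mathbb P(b_t=1\mid\text{past rounds},\ g_t),
$$
which we define arbitrarily on histories of probability zero.

**Part II: The response.** Partition $[0,1]^k$ into $J=\lceil N^\beta\rceil^k$ cubes of side at most $N^{-\beta}$. Then $J\le2^kN^{\varepsilon-\beta}$. Let $\tau_t$ be the cube containing $g_t$, and play the rule of Proposition 3. Split $b_t-a_t$ as $(q_t-a_t)+(b_t-q_t)$.

For the first term, replace $g_t$ by the centre of its cube. Property 3 bounds the resulting sum, and property 2 bounds the cost of the replacement. For every $s$,
$$
\sum_v\Big|\sum_t\mathbb I\{a_t=v\}\,g_t(s)(q_t-v)\Big|\ \lesssim\ J\big(TN^{-1-\varepsilon}+N\log_2(2T)\big)+N^{-\beta}\,\frac TN .
$$
Since $\varepsilon\le1/2$ and $N\le T^{1/3}$, the right-hand side is $\lesssim TN^{-1-\beta}+\sqrt T\log_2(2T)$.

For the second term, number the at most $6N$ forecasts in order of first appearance. Let $n_j$ be the number of uses of the $j$-th one. The sum of $g_t(s)(b_t-q_t)$ over those rounds is the final value of a martingale, with second moment at most $\mathbb E[n_j]$. By the Cauchy–Schwarz inequality,
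$$
\sum_s\mathbb E\sum_v\Big|\sum_t\mathbb I\{a_t=v\}\,g_t(s)(b_t-q_t)\Big|\le k\sum_{j\le6N}\sqrt{\mathbb E[n_j]}\le k\sqrt{6NT}.\tag{9}
$$
Both $TN^{-1-\beta}$ and $\sqrt{NT}$ are of order $T^{(2+\beta)/(3+2\beta)}$, which dominates $\sqrt T\log_2(2T)$. ∎

## D Proofs for Section 6

*Proof of Proposition 4.* Write
$$
\mathbb I\{s_t=s\}=\widehat\pi_{t,s}(x_t)+\big(\pi_s(x_t)-\widehat\pi_{t,s}(x_t)\big)+\big(\mathbb I\{s_t=s\}-\pi_s(x_t)\big),
$$
and bound the contributions of the three terms to $\mathbb E[C_T]$ separately.

The pairs $(\widehat\pi_t(x_t),b_t)$ are generated by a valid randomized strategy of Nature in Protocol 2.1. Theorem 3 therefore bounds the first contribution.

Since $|b_t-a_t|\le1$, the second contribution is at most $\sum_t\mathbb E\|\widehat\pi_t(x_t)-\pi(x_t)\|_1$.

Neither player sees $s_t$ before acting. Hence $(\mathbb I\{s_t=s\}-\pi_s(x_t))(b_t-a_t)$ has mean zero given the past and $(x_t,a_t,b_t)$, and it is bounded by $1$. The strategy uses at most $6N$ forecasts, so the argument of (9) bounds the third contribution by $k\sqrt{6NT}\lesssim T^{(2+\beta)/(3+2\beta)}$. ∎
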